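# Experimentation, Imitation, and the Rate of Convergence under Strategic Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly do an experimenter and a population of imitators learn to play an equilibrium? In the model of Gale and Rosenthal, play converges almost surely for some parameters and only in probability for others. We find the law of this convergence for every negative best-response slope, provided the experimenter does not start at the equilibrium action. The probability of being farther than $r$ from equilibrium at date $t$ is an explicit function of $tr$, up to a relative error that vanishes as $r\to0$, uniformly in $t$. This gives the exact polynomial rate at which deviations of a fixed small size become unlikely. The same exponent governs the model with small payoff shocks. With two or more experimenters who interact through the imitators, and a sufficiently negative slope, even convergence in probability fails from almost every initial state.

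## 1 Introduction

A learning rule that eventually finds an equilibrium may spend a long time away from it. Gale and Rosenthal (1999), hereafter [GR], give a striking example. One agent searches at random for better responses, and the others imitate. The game has linear best responses with slope $B$ and a symmetric equilibrium at the origin.

For sufficiently negative $B$, the equilibrium is *unstable in the small*: play leaves a fixed neighborhood of it with probability one [GR, Theorem 2]. Yet it is *not too unstable*: play converges to it in probability [GR, Theorem 6]. An addendum (Gale and Rosenthal, 2001) separates this regime from that of almost sure convergence, for almost all parameter values.

These results classify the mode of convergence. In this paper we determine its speed and its distribution. To each $B<0$ we attach an explicit exponent $\gamma>0$ and an explicit function $\Psi$, and we prove the following for an experimenter whose initial action is not zero.

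- The probability that play is farther than $r$ from equilibrium at date $t$ is $(1+o(1))\Psi(tr)$ as $r\to0$, uniformly in $t$ (Theorem 1). Because the error is relative, the formula covers rare deviations as well as typical ones.

- The typical distance is of order $1/t$, whether or not the equilibrium is unstable in the small. A deviation of fixed small size has probability of exact order $t^{-\gamma}$ (Corollary A). Instability in the small occurs precisely when $\gamma\le1$, the boundary included (Corollary B).

- With payoff shocks of small size $\varepsilon$, the same estimates hold up to constant factors once $1/t$ is replaced by $\varepsilon+1/t$ (Theorem 8). This gives the order of long-run volatility as $\varepsilon\to0$, a quantity about which [GR, Section 5.2] ask.

We also show that the "not too unstable" property depends on there being only one experimenter. Suppose there are two or more, each responding to the imitators, and $B$ is sufficiently negative. Then, from almost every initial state, play spends on average a non-vanishing fraction of its time away from equilibrium, even without shocks (Theorem 9). Related work is discussed in Section 5.

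We close this section by defining the model. Fix $B<0$, $0<\lambda<1$ and $0\le\varepsilon\le1/4$. The state $\Phi_t=(X_t,Y_t)$ consists of the experimenter's action and the imitators' average action. It starts at $(x_0,y_0)$ and evolves by

$$Y_t=\lambda X_{t-1}+(1-\lambda)Y_{t-1},$$

$$X_t=\begin{cases}X_{t-1}+\omega_t&\text{if }|X_{t-1}+\omega_t-BY_t-\varepsilon_t|\le|X_{t-1}-BY_t-\varepsilon_t|,\\ X_{t-1}&\text{otherwise.}\end{cases}$$

Here $\omega_t$ is uniform on $[-1,1]$, $\varepsilon_t=\pm\varepsilon$ with equal probabilities, and all these variables are independent. We call the first case a *success* and the second a *failure*. The actions that a success can produce form the *acceptance interval*. Its length is at most one, so a failure always has probability at least $1/2$.

Throughout,

$$b=-B,\qquad a=1+2b,\qquad c=1+b,\qquad \mu=1-\lambda,\qquad r_0=\frac1{4c}.$$

We write $\|\cdot\|$ for the maximum norm, and $f\asymp g$ when $f/g$ lies between two positive constants.

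## 2 The Base-Case Model

The main results of this section concern $\varepsilon=0$. We allow $\varepsilon>0$ in most of the supporting estimates, since Section 3 needs them.

### 2.1 Stability in the Large

We use an elementary form of [GR, Theorems 1 and 8]. For any $D\ge1/\lambda$, the chain never leaves

$$K=\{(x,y):|x-y|\le D,\ |x|\le D+2\}.$$

Indeed, $|X_t-Y_t|\le\mu D+1\le D$. Also, if $X_{t-1}>D+1$, then $Y_t>0$, so $X_t\le X_{t-1}$; the negative case is symmetric.

Fix $D$ large enough that $K$ contains the initial conditions of interest. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $B$, $\lambda$ and $D$.

### 2.2 The Distance from Equilibrium

For real $s$ put

$$\phi(s)=c-\frac a2\int_{1/a}^1v^s\,dv .$$

This function is strictly increasing, with $\phi(0)=1$ and $\phi(-\infty)=-\infty$. Let $\gamma>0$ be the unique number such that $\phi(-\gamma)=0$, that is,

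$$\int_{1/a}^1v^{-\gamma}\,dv=1+\frac1a. \tag{1}$$

Put $\delta=\min\{\gamma,1/4\}$, and define the entire function

$$\Psi(w)=\sum_{k=0}^\infty\frac{(-w)^k}{k!}\prod_{j=0}^{k-1}\phi(j).$$

**Theorem 1** *Suppose that $B<0$ and $\varepsilon=0$. For every initial condition in $K$, every $t\ge0$, and every $r\in(0,r_0]$ with $r<|x_0|$,*

$$\left|\frac{\Pr[\|\Phi_t\|>r]}{\Psi(tr)}-1\right|\le Cr^{\delta/4}.$$

We give the main argument here and prove the supporting results in the appendix. The first describes $\Psi$.

**Lemma 2** *On $[0,\infty)$ the function $\Psi$ is positive, decreasing and convex, and*

$$\Psi'(w)=-c\Psi(w)+\frac a2\int_{1/a}^1\Psi(wv)\,dv. \tag{2}$$

*Moreover, $|\Psi^{(j)}(w)|\le C(1+w)^{-\gamma-j}$ for $j=0,1,2$, and $w^\gamma\Psi(w)$ has a finite positive limit as $w\to\infty$.*

**Proof:** See Appendix.

To see why $\Psi$ appears, let $G_t(r)=\Pr[|X_t|>r]$. Suppose for a moment that $y=x$ and that $x$ is small. The acceptance interval then has endpoints $x$ and $-ax$. If $|x|>r$, the experimenter enters $[-r,r]$ with probability $r$, *whatever the value of $x$*. If $|x|\le r$, the experimenter leaves $[-r,r]$ with probability $(a|x|-r)^+/2$. Averaging over $x$ would give $G_{t+1}=\mathcal TG_t$, where

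$$\mathcal Tf(r)=(1-cr)f(r)+\frac a2\int_{r/a}^rf(v)\,dv .$$

For $r\le r_0$ this operator preserves inequalities and uses only radii at most $r$. It acts on powers by

$$\mathcal T[v^s](r)=(1-r\phi(s))\,r^s, \tag{3}$$

and (2) says that $\Psi(tr)$ solves the continuous-time version of the recursion.

The work lies in controlling the error

$$e_t(r)=G_{t+1}(r)-\mathcal TG_t(r).$$

For $z=(x,y)$, put $L=|x-y|$ and $n(z)=\|z\|+\varepsilon$, and define

$$\chi_r(z)=\min\{1,n(z)/r\}^{\gamma+1},$$

$$W_r(z)=\chi_r(z)\left[r\Big(\frac{L}{\max\{|x|,r\}}\Big)^{1/2}+L\,\mathbf 1\{|x|\le r\}\right].$$

The function $W_r$ measures the effect of the imitators' lag. For $r\le r_0$ and $z\in K$ we have $W_r(z)\le C$, and $W_r(z)\le Cr^{1/2}$ if $|x|>r$. With $\nu=\sqrt\mu$, put

$$Q_t(r)=E[n(\Phi_t)\chi_r(\Phi_t)],\qquad R_t(r)=\sum_{s=0}^t\nu^{t-s}Q_s(r).$$

**Lemma 3** *For $0<r\le r_0$, we have $e_t(r)\ge-C\,EW_r(\Phi_t)$. If also $r\ge2\varepsilon/b$, then*

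$$e_t(r)\le C\big(EW_r(\Phi_t)+rQ_t(r)+\varepsilon E\chi_r(\Phi_t)\big).$$

**Proof:** See Appendix.

**Lemma 4** *For $0<r\le r_0$,*

$$E[W_r(\Phi_t);\ \text{some success occurs by date }t]\le CrR_t(r),$$

$$EW_r(\Phi_t)\le\nu^tW_r(\Phi_0)+CrR_t(r).$$

**Proof:** See Appendix.

These bounds involve states far from the origin, where the recursion is a poor approximation. The next result, which adapts the null-recurrence argument of [GR], limits their influence.

**Lemma 5** *For every $\zeta>0$ there is an integer $k\ge4$ such that, for all $\varepsilon\le1/k$ and all initial conditions in $K$,*

$$\sum_{t=0}^{2k-1}\Pr[n(\Phi_t)>\zeta]\le\zeta k.$$

**Proof:** See Appendix.

Together the three lemmas give an upper bound of the right order. Write

$$q_t=\varepsilon+\frac1{t+1},\qquad \theta_t(r)=\Big(1+\frac r{q_t}\Big)^{-\gamma},\qquad N_t(r)=\Pr[n(\Phi_t)>r].$$

**Proposition 6** *There is $\varepsilon_0>0$ such that $N_t(r)\le C\theta_t(r)$ for all $\varepsilon\le\varepsilon_0$, $t\ge0$, $r>0$ and initial conditions in $K$.*

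**Proof:** See Appendix.

**Proof of Theorem 1:** For later use, Steps 1–3 allow $0\le\varepsilon\le\varepsilon_0$.

*Step 1. For all $t$ and all $r\le r_0$,*

$$R_t(r)\le C(r+q_t)^\delta\theta_t(r). \tag{4}$$

We have

$$E\chi_r(\Phi_t)=(\gamma+1)r^{-\gamma-1}\int_0^rv^\gamma N_t(v)\,dv, \tag{5}$$

which is at most $C\theta_t(r)$ by Proposition 6. For $v\ge r$ we have $\theta_t(v)\le\theta_t(r)(r+q_t)^\delta v^{-\delta}$. Since $n\chi_r\le r\chi_r+(n-r)^+$ and $n$ is bounded on $K$,

$$Q_t(r)\le Cr\theta_t(r)+C\int_r^C\theta_t(v)\,dv\le C(r+q_t)^\delta\theta_t(r).$$

Finally, $q_t\le q_s\le(1+t-s)q_t$ for $s\le t$. Summing against $\nu^{t-s}$ gives (4).

*Step 2. The size of the error.* From now on let $r\le r_0$, $r<|x_0|$ and $\varepsilon t\le1$. Then $q_t\asymp1/(t+1)$, and $\theta_t(r)\asymp\Psi(tr)$ by Lemma 2. Put

$$d_t(r)=r^{1+\delta}\big[1+((t+1)r)^{-3/4}\big]\Psi(tr).$$

By (4), $rR_t(r)\le Cd_t(r)$. Since $d_t(r)\ge\kappa r^{1/2}(t+1)^{-\gamma-1}$, we also have $\nu^tW_r(\Phi_0)\le Cd_t(r)$. Lemmas 3 and 4 now give $e_t\ge-Cd_t$, and also $e_t\le Cd_t$ if $\varepsilon=0$.

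Write $\Psi_t(r)=\Psi(tr)$. By (2), $\mathcal T\Psi_t(r)=\Psi(tr)+r\Psi'(tr)$. Hence Lemma 2 and Taylor's formula give

$$0\le\Psi_{t+1}(r)-\mathcal T\Psi_t(r)\le Cr^2\Psi(tr)\le Cd_t(r). \tag{6}$$

*Step 3. Comparison.* Let $\beta(w)=1+\min\{w,1\}^{1/4}$ and $U_t(r)=\beta(tr)r^\delta\Psi(tr)$. Since $\beta$ is nondecreasing and $\Psi$ is decreasing,

$$\begin{aligned}\mathcal TU_t(r)&\le\beta(tr)r^\delta\Big[\mathcal T\Psi_t(r)-\frac{ar}2\int_{1/a}^1(1-v^\delta)\Psi(trv)\,dv\Big]\\&\le\beta(tr)r^\delta\big[\Psi_{t+1}(r)-\kappa r\Psi(tr)\big].\end{aligned}$$

Therefore

$$U_{t+1}(r)-\mathcal TU_t(r)\ge\kappa r^{1+\delta}\Psi(tr)+\big[\beta((t+1)r)-\beta(tr)\big]r^\delta\Psi_{t+1}(r).$$

The right side is at least $\kappa d_t(r)$. If $(t+1)r>1$, its first term suffices. Otherwise, the bracket is at least $\frac r4((t+1)r)^{-3/4}$, and $\Psi_{t+1}(r)\ge\Psi(1)$.

On the range of radii considered, $G_0=\Psi_0=1$. Since $\mathcal T$ preserves inequalities and uses only smaller radii, induction on $t$ gives $G_t\ge\Psi_t-CU_t$. If $\varepsilon=0$, it also gives $G_t\le\Psi_t+CU_t$. Thus

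$$G_t(r)\ge(1-Cr^\delta)\Psi(tr)\qquad\text{if }\varepsilon t\le1, \tag{7}$$

$$G_t(r)\le(1+Cr^\delta)\Psi(tr)\qquad\text{if }\varepsilon=0. \tag{8}$$

*Step 4. The imitators.* Let $\varepsilon=0$. The lower bound in the theorem follows from (7). If $t<r^{-1/2}$, the upper bound follows from $\Psi(tr)\ge1-tr\ge1-r^{1/2}$.

Otherwise, put $\sigma=r^{\delta/4}/2$. If $\|\Phi_t\|>r$ and $|X_t|\le(1-\sigma)r$, then a success has occurred and $W_r(\Phi_t)\ge\sigma r$. By Lemma 4 and (4),

$$\Pr[\|\Phi_t\|>r]\le G_t((1-\sigma)r)+C\sigma^{-1}r^{\delta/2}\Psi(tr).$$

Lemma 2 gives $\Psi((1-\sigma)w)\le(1+C\sigma)\Psi(w)$, so (8) completes the proof. ■

### 2.3 Long-Run Behavior and Instability in the Small

The left side of (1) increases in both $a$ and $\gamma$, while the right side decreases in $a$. Hence $\gamma$ is strictly increasing in $B$. It tends to $0$ as $B\to-\infty$ and to $\infty$ as $B\uparrow0$. It equals one at the slope $B_0$ for which $\ln a=1+1/a$. Some values follow.

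| $B$ | $-1/2$ | $-1/\sqrt2$ | $B_0\approx-1.296$ | $-1-\sqrt2$ |
|---|---|---|---|---|
| $\gamma$ | $3$ | $2$ | $1$ | $1/2$ |

To pass from very small radii to the fixed radius $r_0$, we need one more fact.

**Lemma 7** *Let $\varepsilon=0$. For each $u>0$ there is a date $j$ such that $\Pr[|X_j|>r_0]$ is bounded away from zero over initial conditions in $K$ with $|x_0|>u$.*

**Proof:** See Appendix.

**Corollary A** *Suppose that $B<0$, $\varepsilon=0$ and $x_0\ne0$. As $t\to\infty$,*

$$\Pr[t\|\Phi_t\|>w]\to\Psi(w)\quad\text{for every }w>0,$$

$$\Pr[\|\Phi_t\|>r]\asymp t^{-\gamma}\quad\text{for every fixed }r\in(0,r_0].$$

*The implied constants may depend on $r$ and on the initial condition.*

**Proof:** For the first claim, take $r=w/t$ in Theorem 1. The upper bound in the second is Proposition 6. For the lower bound, choose $u<\min\{|x_0|,r_0\}$ so small that (7) gives $G_t(u)\ge\Psi(tu)/2$. Then apply Lemma 7 and the Markov property. ■

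**Corollary B** *Suppose that $\varepsilon=0$ and $x_0\ne0$. If $B_0<B<0$, then $\Phi_t\to0$ with probability one. If $B\le B_0$, then $|X_t|>r_0$ infinitely often with probability one.*

**Proof:** If $\gamma>1$, apply Corollary A and the Borel–Cantelli lemma.

Let $\gamma\le1$, fix $r<\min\{|x_0|,r_0\}$, and put $\Sigma_T=\sum_{t\le T}\Psi(tr)$. Then $\Sigma_T\to\infty$. Let $p_s$ be the probability that $|X_t|>r$ for some $t\ge s$. At the first such date, (8) applies to the restarted chain, because it is uniform in the initial condition. Hence

$$(1-Cr^\delta)\Sigma_T\le\sum_{t\le T}G_t(r)\le s+p_s(1+Cr^\delta)\Sigma_T .$$

Letting $T\to\infty$, then $s\to\infty$, then $r\to0$ shows that $\limsup|X_t|>0$ almost surely. Lemma 7 and the conditional Borel–Cantelli lemma finish the proof. ■

## 3 The Perturbed Model

Shocks of size $\varepsilon$ affect the distance from equilibrium, up to constant factors, as if learning stopped at date $1/\varepsilon$.

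**Theorem 8** *Suppose that $B<0$, and fix an initial condition with $x_0\ne0$. There are $\eta,\varepsilon_1>0$ such that*

$$\Pr[\|\Phi_t\|>r]\asymp\Big(1+\frac{r}{\varepsilon+1/(t+1)}\Big)^{-\gamma}$$

*uniformly over $0\le\varepsilon\le\varepsilon_1$, $t\ge0$ and $0<r\le\eta$.*

**Proof:** Take $\varepsilon_1\le\min\{\varepsilon_0,|x_0|\}$, and take $\eta<\min\{|x_0|,r_0\}$ small. The upper bound is Proposition 6. When $\varepsilon t\le1$, (7) gives $G_t(r)\ge\Psi(tr)/2$, which is the lower bound. It remains to treat $\varepsilon>0$ and $t\ge T=\lfloor1/\varepsilon\rfloor$, where $\varepsilon\le q_t\le2\varepsilon$.

*Step 1. $G_t(\varepsilon/8)\ge1/2$ for all $t$.* In any period the experimenter enters $[-\varepsilon/8,\varepsilon/8]$ with probability at most $\varepsilon/8$. Suppose the current action lies in this interval. One of the two possible best responses is at least $\varepsilon$ away from it, and the corresponding acceptance interval has length at least $2\varepsilon$. So the probability of leaving is at least $\varepsilon/4$. Thus $p_t=1-G_t(\varepsilon/8)$ satisfies $p_0=0$ and $p_{t+1}\le(1-\varepsilon/4)p_t+\varepsilon/8$. This proves the claim.

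*Step 2. Comparison.* Let $t\ge T$ and $\varepsilon/8\le r\le\eta$. Since $\nu^t\le C\varepsilon^{\gamma+2}$, Lemmas 3 and 4 and (4) give

$$e_t(r)\ge-C_1r^{1+\delta}(\varepsilon/r)^\gamma$$

for a constant $C_1$. Put

$$\underline G(r)=(\varepsilon/r)^\gamma\big(\kappa_1-C_1r^\delta/\phi(\delta-\gamma)\big).$$

By (3), $\mathcal T\underline G(r)+e_t(r)\ge\underline G(r)$ on this range.

Choose $\kappa_1>0$, independent of $\varepsilon$, so that $\kappa_1(\varepsilon/r)^\gamma\le\Psi(r/\varepsilon)/2$ for all $r\ge\varepsilon/(8a)$. Then $\underline G\le\min\{G_T,1/2\}$ on $[\varepsilon/(8a),\eta]$. By induction, $G_t\ge\underline G$ on this interval for all $t\ge T$: use Step 1 when $r\le\varepsilon/8$ and the recursion otherwise.

After decreasing $\eta$, we have $\underline G(r)\ge\kappa_1(\varepsilon/r)^\gamma/2$. Radii below $\varepsilon/(8a)$ are covered by Step 1. ■

For $B<0$ and $\varepsilon>0$, the law of $\Phi_t$ converges in total variation, from every initial condition, to a unique invariant distribution $\pi_\varepsilon$ [GR, Theorem 11]. That distribution concentrates at the origin as $\varepsilon\to0$ [GR, Theorem 12]. We can now say how fast.

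**Corollary C** *Suppose that $B<0$. Uniformly over sufficiently small $r,\varepsilon>0$, we have $\pi_\varepsilon\{\|z\|>r\}\asymp(1+r/\varepsilon)^{-\gamma}$. As $\varepsilon\to0$,*

$$\int\|z\|^2\,d\pi_\varepsilon\asymp\begin{cases}\varepsilon^2&\text{if }-1/\sqrt2<B<0,\\ \varepsilon^2\ln(1/\varepsilon)&\text{if }B=-1/\sqrt2,\\ \varepsilon^\gamma&\text{if }B<-1/\sqrt2.\end{cases}$$

**Proof:** Let $t\to\infty$ in Theorem 8. Then integrate the tail against $2r\,dr$, recalling that $\pi_\varepsilon(K)=1$. ■

## 4 Multiple Experimenters

Now let there be $m\ge2$ experimenters, so that $X_t\in\mathbb R^m$, and let $\varepsilon=0$. The imitators follow the experimenters' average action:

$$Y_t=\lambda\bar X_{t-1}+(1-\lambda)Y_{t-1}.$$

In each period, every experimenter independently applies the rule of Section 1, with best response $BY_t$.

For a set $J$ of experimenters, write $x_J=\sum_{i\in J}x_i$. Call a state *regular* if $x_J\ne0$ for every nonempty $J$. Lebesgue-almost every state is regular, as is every state in which all experimenters take positive actions. With probability one, a chain that starts at a regular state visits only regular states.

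**Theorem 9** *For each $m\ge2$ there is $b_m<\infty$ such that, for $B\le-b_m$, every $\lambda\in(0,1)$ and every regular initial condition,*

$$\sup_{T\ge1}\frac1T\sum_{t<T}E\big[\|\Phi_t\|+\|\Phi_t\|^{-1/2}\big]<\infty. \tag{9}$$

*Consequently $\Phi_t$ does not converge to the origin in probability, and the chain has an invariant distribution that gives no mass to the origin.*

The intuition is a count of dimensions. A visit to within distance $r$ of the origin lasts about $1/r$ periods. A lone experimenter can get there by one draw, of probability about $r$, so every scale contributes to the expected time spent near equilibrium. Several experimenters need several such draws. Under strong substitutes, the moves made in between tend to push play outward.

In this section constants may also depend on $m$ and on the initial condition. At the state $z=(x,y)$ put

$$\rho_i=x_i+b\bar x,\qquad H=\max_i|\rho_i|,\qquad \ell=y-\bar x,\qquad h=H+b|\ell| .$$

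Averaging the $\rho_i$ gives

$$(1+b)|\bar x|\le H,\qquad\text{and hence}\qquad |x_i|\le2H. \tag{10}$$

So $h$ is a norm on $\mathbb R^{m+1}$.

Experimenter $i$'s action exceeds the coming best response by the *gap* $g_i=\rho_i+b\mu\ell$. The experimenters' increments $u_i$ are independent. Each has density $1/2$ between $0$ and $-\operatorname{sign}(g_i)\min\{1,2|g_i|\}$, with its remaining mass at zero. The next value of $\ell$ is $\ell'=\mu\ell-\bar u$. Thus $|\ell|$ never exceeds $\max\{|\ell_0|,1/\lambda\}$, and we consider only states satisfying this bound.

Let $P$ be the transition operator, and put

$$F(x)=\sum_{\emptyset\ne J\subsetneq\{1,\dots,m\}}|x_J|^{-3/4}.$$

**Lemma 10** *There is $b_m$, depending only on $m$, with the following property. If $b\ge b_m$, there are $\eta\in(0,1]$ and a finite function $\mathcal V\ge0$ on the regular states such that*

$$P\mathcal V-\mathcal V\le-\kappa h^{-1/2}+C+CF\,\mathbf 1\{h>\eta\}.$$

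**Proof:** See Appendix.

**Lemma 11** *For each $\eta\in(0,1]$ there is $C_\eta$ such that $\sum_{t<T}E[F(X_t);\,h(\Phi_t)>\eta]\le C_\eta T$ for all $T\ge1$.*

**Proof:** See Appendix.

**Proof of Theorem 9:** Sum the inequality of Lemma 10 along the chain and apply Lemma 11. This bounds the negative moment in (9).

For the positive moment, let $\mathcal E(x)=\sum_ix_i^2+bm\bar x^2$. Since $\ell$ and the increments are bounded,

$$\mathcal E(x+u)-\mathcal E(x)=2\sum_i\rho_iu_i+\mathcal E(u)\le2\sum_ig_iu_i+C.$$

Always $g_iu_i\le0$, and $E[g_iu_i]=-|g_i|/4$ when $|g_i|\ge1/2$. Thus $P\mathcal E-\mathcal E\le-h/2+C$. Summing completes the proof of (9).

By (9), the time averages of the laws of $\Phi_t$ are tight and give mass at most $Cr^{1/2}$ to $\{\|z\|<r\}$. This rules out convergence to the origin in probability. The endpoints of the acceptance intervals are continuous in the state, so $P$ preserves bounded continuous functions. Any weak limit point of the time averages is therefore invariant, and it has no mass at the origin. ■

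## 5 Discussion

### 5.1 Scope of the Results

The results concern strategic substitutes and a fixed uniform search window. For strategic complements with $0<B<1$, almost sure convergence is proved in [GR, Theorem 18].

Theorem 8 identifies orders of magnitude, not constants. Theorem 9 does not locate the smallest possible $b_m$. Its experimenters interact only through the imitators, whereas those in the simulations of [GR, Section 5.1] also disturb one another's tests. The theorem shows that persistent fluctuations do not require such disturbances.

### 5.2 Parameters and Asymptotic Volatility

Gale and Rosenthal conjecture that volatility rises as $B$ becomes more negative, at least over some range. Corollary C confirms this for small shocks. The long-run probability of a fixed small deviation has order $\varepsilon^\gamma$, and $\gamma$ falls strictly as $B$ falls. The mean squared deviation changes its order at $B=-1/\sqrt2$. This point lies well inside the region where the unperturbed chain converges almost surely.

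Neither $\gamma$ nor $\Psi$ depends on $\lambda$. In Theorems 1 and 8, the speed of imitation affects only the constants.

### 5.3 Related Literature

The model is due to [GR]. So are the observations that the imitators catch up between successes near the origin, and that long waits there produce null recurrence.

The closest later work is Gale and Rosenthal (2001), and the sharp division between almost sure and weak convergence belongs to that paper. Our description of it rests on its published abstract, which reports a classification for almost every parameter value. We therefore present Corollary B as a by-product that includes the boundary. The contribution claimed here is the distributional estimates, the rates, and Theorem 9.

Dindoš and Mezzetti (2006) study a related better-reply process in aggregative games and give conditions for global convergence to Nash equilibrium.

Several of our tools are classical. Reading a recursion for tail probabilities as the transition rule of another chain is the idea behind the duality of Siegmund (1976). On $[0,\infty)$ our $\phi$ is a Bernstein function. Bertoin and Yor (2001) showed that products of successive values of such functions are moment sequences connected with self-similar Markov processes, and the series for $\Psi$ is of this type. Section 4 uses the drift method, for which see Meyn and Tweedie (1993).

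## Appendix

The following facts about the single-experimenter chain are used repeatedly. At $z=(x,y)$, with coming shock $\varepsilon'$, the better-response set has endpoints $x$ and $-ax+\Delta$, where

$$\Delta=-2b\mu(y-x)+2\varepsilon',\qquad|\Delta|\le2bL+2\varepsilon .$$

The acceptance interval has endpoints $x$ and $\hat x$, where $\hat x$ is the point of $[x-1,x+1]$ nearest to $-ax+\Delta$.

A failure leaves $x$ unchanged, multiplies $L$ by $\mu$, and does not increase $n$. If $y'$ is the imitators' next action, then $-ax+\Delta=-x-2by'+2\varepsilon'$. So $|\hat x|\le a\|z\|+2\varepsilon$, and

$$n(\Phi_{t+1})\le A\,n(\Phi_t),\qquad\text{where }A=a+2. \tag{11}$$

### Proof of Lemma 2

Equation (2) follows by comparing coefficients. The function $f_j=(-1)^j\Psi^{(j)}$ satisfies $f_j(0)>0$ and $\mathcal L_jf_j=0$, where

$$\mathcal L_jf(w)=f'(w)+cf(w)-\frac a2\int_{1/a}^1v^jf(wv)\,dv.$$

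Up to a first zero of $f_j$, the function $e^{cw}f_j(w)$ would be increasing. So there is no such zero, and $f_j>0$.

Next let $g(w)=w^{-\gamma-j}(1-w^{-1/2})$. Then

$$\mathcal L_jg(w)=g'(w)-\phi(-\gamma-\tfrac12)\,w^{-\gamma-j-1/2}.$$

Since $\phi(-\gamma-\frac12)<0$ and $g'(w)=O(w^{-\gamma-j-1})$, there is $w_1>a$ such that this is positive for $w\ge w_1$. Choose $C$ so that $Cg>f_j$ on $[w_1/a,w_1]$. The same first-zero argument, applied to $Cg-f_j$, gives $f_j<Cg$ on $[w_1,\infty)$. This proves the bounds on the derivatives.

Finally, put $f(u)=e^{\gamma u}\Psi(e^u)$ and $g_0(u)=e^{\gamma u}f_1(e^u)/c$. Let $\xi$ be such that $e^{-\xi}$ has density $\frac a{2c}v^{-\gamma}$ on $[1/a,1]$. This is a probability density by (1). Equation (2) becomes

$$f(u)=Ef(u-\xi)+g_0(u).$$

Since $f$ is bounded and $f(-\infty)=0$, iteration gives $f(u)=\sum_{k\ge0}Eg_0(u-\xi_1-\dots-\xi_k)$, where the $\xi_i$ are independent copies of $\xi$. The function $g_0$ is positive, continuous and exponentially small at both ends, hence directly Riemann integrable. By the key renewal theorem (Feller, 1971, Chapter XI), $f(u)\to\int g_0/E\xi\in(0,\infty)$. ■

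### Proof of Lemma 3

Define $j_r(x)=-r$ for $|x|>r$, and $j_r(x)=(a|x|-r)^+/2$ for $|x|\le r$. Then $Ej_r(X_t)=\mathcal TG_t(r)-G_t(r)$. Hence $e_t(r)$ is the expectation, at $z=\Phi_t$, of

$$e(z)=\Pr[|X_{t+1}|>r\mid\Phi_t=z]-\mathbf 1\{|x|>r\}-j_r(x).$$

By symmetry, take $x\ge0$.

*Case 1: $x\le r$.* Here

$$2e(z)=E(|\hat x|-r)^+-(ax-r)^+,$$

where the expectation is over the shock. Since $(1+a)r\le1/2$ and $2\varepsilon\le1/2$, the points $-ax$ and $-ax+2\varepsilon'$ both lie in $[x-1,x+1]$. Thus $|\hat x+ax|\le|\Delta|$, and

$$e(z)\le(bL+\varepsilon)\mathbf 1\{An(z)>r\}\le C\big(W_r(z)+\varepsilon\chi_r(z)\big).$$

Likewise $|\hat x-(-ax+2\varepsilon')|\le2bL$. By convexity,

$$E(|-ax+2\varepsilon'|-r)^+\ge(ax-r)^+.$$

So $e(z)\ge-bL$. Clearly $e(z)\ge0$ if $x\le r/a$. Together these give $e(z)\ge-CW_r(z)$.

*Case 2: $x>r$.* Now $e(z)$ equals $r$ minus the probability of entering $[-r,r]$, so $0\le e(z)\le r$.

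Suppose that $r\ge2\varepsilon/b$. If $x\le1/2$ and $L\le x/2$, then $|\Delta|\le2bx$. Hence $\hat x\le-x$ and $e(z)=0$. If $x>1/2$, then $r\le2r\,n(z)\chi_r(z)$. If $L>x/2$, then $r\le\sqrt2\,W_r(z)$. ■

### Proof of Lemma 4

A failure multiplies $W_r$ by at most $\nu$.

On a success from $z$, write $n=n(z)$. By (11), the new action $x'$ lies in $[-An,An]$, where its density is at most $1/2$. The new lag is at most $2An$, and the new value of $\chi_r$ is at most $A^{\gamma+1}\chi_r(z)$. Therefore

$$\begin{aligned}E[W_r(\Phi_{t+1});\ \text{success}\mid\Phi_t=z]&\le C\chi_r(z)\Big[r\int_{-An}^{An}\Big(\frac n{|x'|}\Big)^{1/2}dx'+nr\Big]\\&\le Crn\chi_r(z).\end{aligned}$$

Let $w_t$ be the first expectation in the lemma. Then $w_0=0$ and $w_{t+1}\le\nu w_t+CrQ_t(r)$, which gives the first bound. Paths with no success contribute at most $\nu^tW_r(\Phi_0)$, which gives the second. ■

### Proof of Lemma 5

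Suppose the claim fails for some $\zeta$. For each $k$, choose a shock size $\varepsilon_k\le1/k$ and an initial condition that violate it, and average the laws of $\Phi_0,\dots,\Phi_{2k-1}$. Any weak limit point $\pi$ of these averages satisfies $\pi\{\|z\|\ge\zeta/2\}\ge\zeta/2$.

For continuous $f$, the expectation $E[f(\Phi_1)\mid\Phi_0=z]$ is jointly continuous in $(z,\varepsilon)$. Since $K$ is compact, $\pi$ is invariant for the chain with $\varepsilon=0$. We show that this is impossible.

If $\pi\{x\ne0\}=0$, the stationary chain has $Y_t=\mu^tY_0$, so $\pi$ is concentrated at the origin. Hence $\pi\{x\ne0\}>0$.

From any state with $x\ne0$, the chain has positive probability of reaching

$$\Gamma=\{0<|x|\le1/2,\ L\le|x|/2\}.$$

To see this, let failures bring $L$ below $|x|/2$. If $|x|>1/2$, let a success then reduce $|x|$ by between $1/4$ and $1/2$, and repeat. It follows that $\pi(\Gamma\cap\{|x|>u\})>0$ for some $u>0$. From that set, the acceptance interval contains $[-u,u]$.

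After a success at the action $v$ and $i$ further failures, the probability of a success is at most $\min\{1/2,\ c|v|+bD\mu^i\}$. Since $1-p\ge e^{-2p}$ for $0\le p\le1/2$, the probability of $j$ consecutive failures is at least $\kappa e^{-2c|v|j}$.

Consider the stationary chain. For $0\le j<T$, the probability that the last success up to date $T$ occurs at date $T-j$ is therefore at least

$$\kappa'\int_{-u}^ue^{-2c|v|j}\,dv\ge\frac{\kappa''}{j+1},$$

with $\kappa',\kappa''>0$ independent of $j$ and $T$. These events are disjoint, so large $T$ gives a contradiction. ■

### Proof of Proposition 6

Let $\zeta\le\min\{r_0,b/2\}$ be a small number, to be chosen at the end. Take $k$ from Lemma 5, and put $\varepsilon_0=1/k$ and $\eta=\zeta A^{-2k}$. Until the last paragraph, constants do not depend on $\zeta$, $k$ or $\eta$.

For a sequence $f_t$, write $\langle f\rangle_t=k^{-1}\sum_{j<k}f_{t+j}$. By linearity, $\langle G\rangle_{t+1}=\mathcal T\langle G\rangle_t+\langle e\rangle_t$. Fix a horizon $T$, put $p_t(r)=(q_t/r)^\gamma$, and let

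$$M=\sup\{\langle N\rangle_t(r)/p_t(r):\ t\le T,\ 0<r\le\eta\}.$$

This is finite, and we shall bound it independently of $T$. Define

$$\Omega=\{(t,r):t\le T,\ q_t/\zeta\le r\le\eta\}.$$

On $\Omega$ we have $t+1\ge A^{2k}$, so $t\ge4k$. Also $\varepsilon\le\zeta r$, so both parts of Lemma 3 apply.

*Step 1. Distant states.* Let $s\ge k$ and $s-k\le u<s$. If $n(\Phi_u)\le\eta$, then by (11) $n$ stays at most $\zeta$ for the next $2k$ periods. Otherwise, apply Lemma 5 at date $u$. This gives $\langle N\rangle_s(\zeta)\le\zeta N_u(\eta)$. Averaging over $u$,

$$\langle N\rangle_s(\zeta)\le\zeta\langle N\rangle_{s-k}(\eta). \tag{12}$$

*Step 2. The error on $\Omega$.* Let $(t,r)\in\Omega$ and $t/2\le s\le t$. Then $q_s\le q_{s-k}\le4q_t$. By (5), $\langle E\chi_r\rangle_s\le CMp_t(r)$. On $K$ we have the pointwise bound

$$n\chi_r\le r\chi_r+\int_r^\eta\mathbf 1\{n>v\}\,dv+\zeta\mathbf 1\{n>\eta\}+C\mathbf 1\{n>\zeta\}.$$

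Take expectations and average. Use (12) and the inequality $p_t(v)\le p_t(r)(r/v)^\delta$ for $v\ge r$. Since $r\le\eta\le\zeta$, the result is

$$\langle Q\rangle_s(r)\le C\zeta M(r/\eta)^\delta p_t(r).$$

In the sum defining $R$, lags greater than $t/2$ contribute at most $C\nu^{t/2}$, and $\nu^{t/2}\le Cq_tp_t(r)$. Lemmas 3 and 4 therefore give

$$\max\{\langle e\rangle_t(r),\ \langle EW_r\rangle_t\}\le C\zeta(M+1)\,J_t(r), \tag{13}$$

where

$$J_t(r)=rp_t(r)\Big[(r/\eta)^\delta+\frac{q_t}{\zeta r}\Big]\le2rp_t(r).$$

*Step 3. Comparison.* Put

$$S_t(r)=p_t(r)\Big[a+1+(r/\eta)^\delta-\frac{q_t}{\zeta r}\Big].$$

We have $\phi(\delta-\gamma)>0=\phi(-\gamma)>\phi(-\gamma-1)$, so (3) gives $S_t-\mathcal TS_t\ge\kappa J_t$. Since $q_t-q_t^2\le q_{t+1}\le q_t$, on $\Omega$ we also have

$$S_{t+1}-S_t\ge-Cq_tp_t\ge-C\zeta J_t.$$

For small $\zeta$, it follows that $S_{t+1}-\mathcal TS_t\ge\kappa J_t/2$ on $\Omega$.

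Let $\Theta=(2/\zeta)^\gamma+C_2\zeta(M+1)$, where the constant $C_2$ is large enough that $\Theta\kappa J_t/2$ dominates the right side of (13). We claim that

$$\langle G\rangle_t(r)\le\Theta S_t(r)\qquad\text{for }t\le T\text{ and }q_t/(a\zeta)\le r\le\eta.$$

At $t=0$ this range of $r$ is empty. Suppose the claim holds at $t<T$, and let $r$ be in the range for $t+1$. If $r\ge q_t/\zeta$, then $(t,r)\in\Omega$ and the hypothesis holds on $[r/a,r]$, so the recursion gives the claim. If $r<q_t/\zeta$, then $q_{t+1}\ge q_t/2$ gives $S_{t+1}(r)\ge p_{t+1}(r)\ge(\zeta/2)^\gamma$. Thus $\Theta S_{t+1}(r)\ge1$, and the claim again holds.

For $r<q_t/(a\zeta)$ we have $\Theta p_t(r)\ge1$. Hence $\langle G\rangle_t(r)\le(a+2)\Theta p_t(r)$ for all $t\le T$ and $r\le\eta$.

*Step 4. The bound on $M$.* Let $(t,r)\in\Omega$, so that $\varepsilon\le r/4$. A state with $n>r$ and $|x|\le r/2$ has $W_r\ge L\ge r/4$. Therefore

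$$\langle N\rangle_t(r)\le\langle G\rangle_t(r/2)+\frac4r\langle EW_r\rangle_t\le C\big[\zeta^{-\gamma}+\zeta(M+1)\big]p_t(r).$$

If instead $r<q_t/\zeta$, then $\langle N\rangle_t(r)\le1\le\zeta^{-\gamma}p_t(r)$. Thus

$$M\le C\zeta^{-\gamma}+C\zeta(M+1).$$

Now fix $\zeta$ so small that $C\zeta\le1/2$. This bounds $M$ uniformly in $T$, $\varepsilon$ and the initial condition. Since $N_t\le k\langle N\rangle_t$, we obtain $N_t(r)\le Cp_t(r)$ for $r\le\eta$. The bound extends to all $r$, because $N_t$ is nonincreasing and $n$ is bounded on $K$. Finally, $\min\{1,p_t\}\le2^\gamma\theta_t$. ■

### Proof of Lemma 7

Let $u<x\le r_0$; the negative case is symmetric. A bounded number of failures makes $L\le x/4$. The acceptance interval then contains $[-(1+3b/2)x,\,-(1+b)x]$. So, with probability at least $bu/4$, the next period multiplies $|x|$ by at least $1+b$.

A bounded number of repetitions takes $|x|$ above $r_0$. Further failures keep it there until a common date $j$. The whole sequence has probability bounded away from zero. ■

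### Proof of Lemma 10

Write $C_m$ for constants that depend only on $m$. Let $s=\sum_ix_i$ and $V(x)=|s|^{-3/4}F(x)$. For an interval $I$ and for $v\ne v'$,

$$\int_I|v+u|^{-3/4}du\le8|I|^{1/4},\qquad\int_{\mathbb R}|v+u|^{-3/4}|v'+u|^{-3/4}du=C_0|v-v'|^{-1/2}, \tag{14}$$

where $C_0$ is a finite absolute constant.

*Step 1. The effect of a success.* Let $d=\min\{h,1\}$. Every acceptance interval has length at most $2d$. Let $x'$ be the next profile. Fix $i$, and let $\tilde x$ be the profile after all increments except $u_i$ have been applied. By (10), its coordinates are at most $4h$ in absolute value.

For each $J$, either no member of $J$ has moved, or we can integrate over the increment of a member who has. The first part of (14) then gives

$$EF(\tilde x)\le F(x)+C_md^{1/4}.$$

Now condition on $\tilde x$, and integrate the $J$-term of $V(x')$ over the event that $i$ moves. If $i\notin J$, the result is at most $C_md^{1/4}|\tilde x_J|^{-3/4}$. If $i\in J$, the second part of (14) bounds it by $C_0|\tilde x_{J^c}|^{-1/2}$. The set $J^c$ is again nonempty and proper, and

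$$|\tilde x_{J^c}|^{-1/2}\le\min\big\{(4mh)^{1/4}F(\tilde x),\ 1+F(\tilde x)\big\}.$$

In the same way, $E[F(x');\ i\text{ moves}]\le d\,EF(\tilde x)+C_md^{1/4}$.

Since $m\ge2$, we have

$$F(x)\ge|x_1|^{-3/4}\ge(2h)^{-3/4}. \tag{15}$$

Let $\mathcal M$ be the event that some experimenter moves. Summing over $i$ and using (15), we obtain for $h\le1$

$$E[V(x');\mathcal M]\le C_mh^{1/4}F(x),\qquad E[F(x');\mathcal M]\le C_mhF(x). \tag{16}$$

For every $h$, both expectations are at most $C_m(F(x)+1)$.

*Step 2. Small states.* Let $h\le1$. Then

$$\Pr[\mathcal M]\ge\max_i|g_i|/2\ge(H-b|\ell|)/2.$$

By (10), $|s|\le mH/(1+b)$, so

$$HV\ge\big((1+b)/m\big)^{3/4}H^{1/4}F.$$

Choose $b_m>0$ so that $((1+b_m)/m)^{3/4}\ge2(C_m+1)$, with $C_m$ as in (16). Put $\Lambda=|\ell|V+|\ell|^{1/4}F$. Since $h^{1/4}\le H^{1/4}+(b|\ell|)^{1/4}$, for $b\ge b_m$ we get

$$PV-V\le-h^{1/4}F+C_3\Lambda$$

for a constant $C_3$.

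If nobody moves, $\Lambda$ is multiplied by at most $\mu^{1/4}$. In any event $|\ell'|\le Ch$, so (16) gives

$$P\Lambda\le\mu^{1/4}\Lambda+Ch^{5/4}F.$$

Let $\mathcal V=V+C_3\Lambda/(1-\mu^{1/4})$. For sufficiently small $\eta$ and all $h\le\eta$, (15) yields

$$P\mathcal V-\mathcal V\le-(1-Ch)h^{1/4}F\le-\kappa h^{-1/2}.$$

*Step 3. Other states.* If nobody moves, $\mathcal V$ does not increase. Since $\ell'$ is bounded, Step 1 gives $P\mathcal V-\mathcal V\le C(F+1)$ at every regular state. On $\{h>\eta\}$ the function $h^{-1/2}$ is bounded, so the lemma follows. ■

### Proof of Lemma 11

Constants in this proof may depend on $\eta$.

*Step 1. From any state with $h>\eta$, any given experimenter $i$ moves within two periods with probability at least $\kappa$.*

Experimenter $i$ moves at once with probability $\min\{1/2,|g_i|\}$. If $i$ does not move, the next gap is $g_i-b\lambda\ell'$, so one of the two gaps is at least $b\lambda|\ell'|/2$ in absolute value. Put $\eta'=\eta/(4m(1+b))$. It suffices to show that either $|g_i|\ge\eta/2$, or the event $\{u_i=0,\ |\ell'|\ge\mu\eta'\}$ has probability bounded away from zero.

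If $|\ell|\ge\eta'$, this event occurs when nobody moves, which has probability at least $2^{-m}$.

If $|\ell|<\eta'$, then some $j$ has $|g_j|\ge h-2b|\ell|\ge\eta/2$. If $j=i$, we are done. Otherwise, with probability at least $2^{-m}\eta/4$, only $j$ moves and $|u_j|\ge\eta/2$. In that case $|\ell'|\ge\eta/(2m)-\eta'\ge\eta'$.

*Step 2. Counting.* Fix a nonempty set $J$. Divide time into spells, starting a new spell at date $0$ and whenever a member of $J$ moves. The sum $(X_t)_J$ is constant during a spell.

Condition on the history at the start of a spell. By Step 1, the spell contains more than $2j$ dates with $h>\eta$ with probability at most $(1-\kappa)^j$. The expected number of such dates is therefore at most $2/\kappa$. By (14), for every $t\ge1$,

$$E\big[|(X_t)_J|^{-3/4};\ \text{a spell starts at }t\big]\le C.$$

Hence

$$\sum_{t<T}E\big[|(X_t)_J|^{-3/4};\ h(\Phi_t)>\eta\big]\le\frac2\kappa\big(|(X_0)_J|^{-3/4}+CT\big).$$

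Summing over $J$ completes the proof. ■

## References

Bertoin, J., and M. Yor (2001). "On Subordinators, Self-Similar Markov Processes and Some Factorizations of the Exponential Variable." *Electronic Communications in Probability* 6, 95–106.

Dindoš, M., and C. Mezzetti (2006). "Better-Reply Dynamics and Global Convergence to Nash Equilibrium in Aggregative Games." *Games and Economic Behavior* 54, 261–292.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. New York: Wiley.

Gale, D., and R. W. Rosenthal (1999). "Experimentation, Imitation, and Stochastic Stability." *Journal of Economic Theory* 84, 1–40. Theorem and section numbers refer to the June 1998 version.

Gale, D., and R. W. Rosenthal (2001). "Experimentation, Imitation, and Stochastic Stability: Addendum." *Journal of Economic Theory* 97, 164–174.

Meyn, S. P., and R. L. Tweedie (1993). *Markov Chains and Stochastic Stability*. London: Springer.

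Siegmund, D. (1976). "The Equivalence of Absorbing and Reflecting Barrier Problems for Stochastically Monotone Markov Processes." *Annals of Probability* 4, 914–924.
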